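# Conditions for Existence of Classifiers That Are Asymptotically Minimax on Every Class

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study binary classification in a separable metric space, where the distribution $\mu$ of the observation and the conditional probability $p$ of class 1 are both unknown. Kazakeviciute, Kazakevicius and Olivo showed that, for a fixed $\mu$, the minimax risk of estimating $p\in P$ tends to zero exactly when $P$ is totally bounded in $L^1(\mu)$, and that one histogram estimate serves all such $P$. We find the exact limit of the minimax risk for every class of pairs $(\mu,p)$ whose marginals lie in a regular set $M$. We then show that a single classifier attains this limit on all these classes at once. For the $L^1$ loss, the price of not knowing the class is exactly a factor of 2. Regularity of $M$ is necessary both for the formula and for the existence of such a classifier. We also determine the sets $M$ for which one estimate is uniformly consistent on every product $M\times P$ that allows it.**

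***Index Terms*— Adaptation, asymptotic minimaxity, classification, histogram rule, setwise convergence, uniform consistency.**

## I. Introduction

In binary classification one predicts a label $Y\in\{0,1\}$ from an observation $X$ with values in a separable metric space $E$. We identify the law of $(X,Y)$ with the pair $\pi=(\mu,p)$, where $\mu$ is the law of $X$ and $p(x)=\mathsf P(Y=1\mid X=x)$. As in [1], $P_{\max}$ is the set of Borel functions $E\to[0,1]$. An *estimate* $\hat p_n(x)\in[0,1]$ is a Borel function of $x$ and of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

*Definition 1:* Given a nonempty class $\Pi$ of pairs, an estimate is *$\Pi$-uniformly consistent* if
$$\sup_{(\mu,p)\in\Pi}\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|\to0 .$$
If such an estimate exists, $\Pi$ is called *estimable*.

The main theorem of Kazakeviciute, Kazakevicius and Olivo [1, Th. 4] makes two assertions. First, $\{\mu\}\times P$ is estimable if and only if $P$ is totally bounded in $L^1(\mu)$. Second, a histogram estimate, which uses neither $\mu$ nor $P$, is uniformly consistent in all these cases. The authors regard this as a first step towards an asymptotic minimax theory of classifiers. They ask about the asymptotics of the minimax risk, and about extensions to classes in which $\mu$ varies.

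Varying $\mu$ has been studied mostly for noiseless labels and products $M\times P$. A uniform bound on the covering numbers of $P$ is necessary for learnability [2] but not sufficient [3]. It is sufficient if $M$ is totally bounded in total variation or has an interior point [4], and also if $\mu$ can be estimated in a suitable weak sense [5]. The connection between uniform consistency and setwise convergence goes back to Le Cam and Schwartz [6]; see also [7], [8]. These results decide whether the minimax risk tends to zero. When it does, entropy methods give its order in many models [9], [10], using estimates built for the given class.

We ask for more. What is the limit of the minimax risk on an arbitrary class? Can it be attained without knowing the class? For which sets of marginals is this possible? To our knowledge, these questions have not been answered before. The idea of seeking one rule that succeeds whenever any rule does is also central to Hanneke's work [11] on pointwise consistency under dependent sampling. Continuity and domination conditions related to ours appear there and in the work of Blanchard, Shetty and Rakhlin [12] on online and private learning.

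In Section II we compute the limit. In Section III we construct a classifier that attains it on every class, and prove that our condition on the marginals cannot be weakened. The proofs are in the Appendices.

## II. The Limit of the Minimax Risk

By a *loss* we mean a continuous function $L\colon[0,1]^2\to[0,1]$, convex in its second argument, with $\min_aL(t,a)=0$ for each $t$. Put
$$r^L(\hat p_n,\Pi)=\sup_{(\mu,p)\in\Pi}\mathsf E_{\mu,p}L(p(X),\hat p_n(X)),\qquad \Delta_n^L(\Pi)=\inf_{\hat p_n}r^L(\hat p_n,\Pi).$$
We omit the superscript when $L(t,a)=|t-a|$. An estimate is *asymptotically minimax on $\Pi$* if $r^L(\hat p_n,\Pi)-\Delta^L_n(\Pi)\to0$.

Classification is a special case. For a cost $u\in(0,1)$, a classifier $h\colon E\to\{0,1\}$ has risk
$$R_u(h)=u\,\mathsf P(h(X)=1,Y=0)+(1-u)\,\mathsf P(h(X)=0,Y=1).$$
Let $R_u^*(\pi)$ be the least possible risk. Then
$$R_u(h)-R_u^*(\pi)=\int L_u(p,h)\,d\mu,\qquad L_u(t,a)=(t-u)^+-(t-u)a .$$
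Thus $\Delta_n^{L_u}(\Pi)$ is the minimax excess risk, with randomized classifiers allowed.

We say that $\pi_j=(\mu_j,p_j)$ *converges* to a law $\pi$ if $\pi_j(C)\to\pi(C)$ for every Borel $C\subset E\times\{0,1\}$. Define
$$V^L(\Pi)=\sup_{(\pi_j)}\ \inf_{a\in P_{\max}}\ \limsup_{j\to\infty}\int L(p_j,a)\,d\mu_j, \tag{1}$$
where the supremum is over all convergent sequences in $\Pi$. Their limits need not belong to $\Pi$. No sample or estimate enters this definition.

Write $\mu(x)$ for $\mu(\{x\})$, call $x$ an atom if $\mu(x)>0$, and let $\mu^c$ be the restriction of $\mu$ to the complement of its atoms.

*Definition 2:* A set $M$ of distributions on $E$ is *regular* if
$$\alpha(\delta):=\sup_{\mu\in M}\mu\{x\mid 0<\mu(x)<\delta\}\to0\quad\text{as }\delta\to0, \tag{2}$$
and, for all Borel sets $A_m\downarrow\varnothing$,
$$\sup_{\mu\in M}\mu^c(E)\,\mu(A_m)\to0. \tag{3}$$
It is *weakly regular* if (2) holds and, for all Borel sets $A_m\downarrow\varnothing$,
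$$\sup_{\mu\in M}\mu^c(A_m)\to0. \tag{4}$$

Since $\mu^c(A)^2\le\mu^c(E)\mu(A)$, regular sets are weakly regular. Here are some examples.

- Suppose that $M$ is *uniformly $\sigma$-additive*, that is, $\sup_{\mu\in M}\mu(A_m)\to0$ whenever $A_m\downarrow\varnothing$. Then $M$ is regular, by Lemma 3 below. This covers a single $\mu$. It also covers every uniformly integrable set of densities with respect to a fixed distribution, which need not be totally bounded in total variation.
- A regular set stays regular if we add all distributions with at most $N$ support points, for a fixed $N$.
- If $E$ is countable, both notions reduce to (2), which is equivalent to condition (11) of [1] by [1, Lemma 1].
- If $\lambda$ is Lebesgue measure on $[0,1]$, then $\{(\lambda+\delta_x)/2\mid x\in[0,1]\}$ is weakly regular but not regular.

*Theorem 1:* Let $L$ be a loss.

1. For every $\Pi$ and every $n$, $\Delta_n^L(\Pi)\ge V^L(\Pi)$.
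2. If $M$ is regular and $\Pi\subset M\times P_{\max}$, then $\lim_n\Delta_n^L(\Pi)=V^L(\Pi)$.

Theorem 1 is proved in Appendix B.

The risk $R_u$ of a fixed classifier is continuous along convergent sequences. Hence, for classification, (1) becomes
$$V^{L_u}(\Pi)=\sup\Big\{R_u^*(\pi)-\liminf_jR_u^*(\pi_j)\ \Big|\ \pi_j\in\Pi,\ \pi_j\to\pi\Big\}. \tag{5}$$
So the limiting minimax excess risk is the largest jump of the Bayes risk.

For $\Pi=\{\mu\}\times P$, convergence of $\pi_j$ means weak convergence of $p_j$ in $L^1(\mu)$. The quantity denoted $\Delta_n(\mu,P)$ in [1] therefore satisfies, for all $\mu$ and $P$,
$$\lim_n\Delta_n(\mu,P)=\sup_{\substack{(p_j)\subset P\\ \text{weakly convergent}}}\ \inf_{a}\ \limsup_j\|p_j-a\|_{L^1(\mu)}. \tag{6}$$
The inner expression is known as the asymptotic radius of the sequence [13].

If $P$ is totally bounded, its weakly convergent sequences converge in norm, and (6) is zero. Otherwise $P$ contains an $\varepsilon$-separated sequence. It has a weakly convergent subsequence by Lemma 1, so (6) is at least $\varepsilon/2$. The criterion of [1, Th. 4] is thus the case in which (6) vanishes.

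## III. Estimates That Do Not Depend on the Class

Fix finite Borel partitions $\mathcal P_n$ of $E$, each refining the previous one, that together generate the Borel $\sigma$-algebra. Assume that $\mathcal P_n$ has $k_n=o(n)$ cells. The histogram estimate of [1] averages the labels in each cell of $\mathcal P_n$. We change its treatment of repeated observations.

Call $X_i$ *single* if it differs from all other training points. Define $\check p_n(x)$ as follows.

- If $x$ is a training point, average the labels $Y_i$ with $X_i=x$.
- Otherwise, average the labels of the single points in the cell containing $x$. If there are none, put $\check p_n(x)=0$.

When $\mu$ has no atoms, $\check p_n(X)$ almost surely equals the histogram estimate.

For a loss that vanishes exactly on the diagonal, let $c(L)\in[1,\infty]$ be the least $c$ such that
$$\mathsf EL(\xi,\mathsf E\xi)\le c\,\mathsf EL(\xi,a)$$
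for all random variables $\xi\in[0,1]$ and all $a\in[0,1]$. For the squared loss, $c(L)=1$. For the absolute loss, $c(L)=2$: the triangle inequality gives the upper bound, and Bernoulli variables with small mean, together with $a=0$, give the lower bound.

*Theorem 2:* Let $M$ be regular.

1. For every $u$ and every $\Pi\subset M\times P_{\max}$, the classifier $\check h_{un}=\mathbf 1_{\{\check p_n>u\}}$ is asymptotically minimax:
$$r^{L_u}(\check h_{un},\Pi)\to V^{L_u}(\Pi).$$
2. If $L$ vanishes exactly on the diagonal and $c(L)<\infty$, then for every $\Pi\subset M\times P_{\max}$
$$\limsup_nr^L(\check p_n,\Pi)\le c(L)\lim_n\Delta_n^L(\Pi). \tag{7}$$
3. If $\mu$ has no atoms, no estimate satisfies (7) for all $\Pi=\{\mu\}\times P$ with a constant smaller than $c(L)$.

If $M$ is uniformly $\sigma$-additive, statements 1 and 2 also hold for the unmodified histogram.

Theorem 2 is proved in Appendix C.

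Knowing the class thus gives no asymptotic advantage in classification or in mean square estimation. Other standard rules can fail to have this property.

*Example:* Let $\mu$ be uniform on $E=\mathbb R/\mathbb Z$, let $u=1/2$, and let $P$ consist of the functions $p_m(x)=(1+\cos2\pi mx)/2$, $m\ge1$. (In this example $\pi$ is the number.) As $p_m\to1/2$ weakly, (5) equals $1/(2\pi)$. The moving window rule with $b_n\to0$ and $nb_n\to\infty$ decides by the sign of
$$\frac1{2nb_n}\sum_i(2Y_i-1)\mathbf 1_{\{|X_i-x|\le b_n\}}.$$
Under $p_m$, this statistic has variance at most $1/(2nb_n)$ and mean
$$\frac{\sin 2\pi mb_n}{2\pi mb_n}\cos2\pi mx .$$
Choose $m_n$ with $m_nb_n\to3/4$. The first factor tends to $-2/(3\pi)$, so the rule disagrees with the Bayes classifier with probability tending to one. Its maximal excess risk tends to $1/\pi$, twice the minimax value.

Our main result shows that regularity marks the exact range of these phenomena. It is needed even for the qualitative assertion of [1, Th. 4].

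*Theorem 3:* For any nonempty set $M$ of distributions and any $u\in(0,1)$, the following statements are equivalent.

1. $M$ is regular.
2. Some estimate is uniformly consistent on every estimable $\Pi\subset M\times P_{\max}$.
3. Some empirical classifier is asymptotically minimax for $L_u$ on every $\Pi\subset M\times P_{\max}$.
4. $\Delta_n(\Pi)\to V(\Pi)$ for every $\Pi\subset M\times P_{\max}$.

Theorem 3 is proved in Appendix D.

If only the products $M\times P$ are considered, the exact condition is weak regularity. In both settings estimability has a simple description.

*Theorem 4:*

1. An estimate that is uniformly consistent on every estimable class of the form $M\times P$ exists if and only if $M$ is weakly regular. In that case $\check p_n$ is such an estimate.
2. Suppose that either $M$ is regular and $\Pi\subset M\times P_{\max}$, or $M$ is weakly regular and $\Pi=M\times P$. Then $\Pi$ is estimable if and only if
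$$\inf_{\mathcal Q}\ \sup_{(\mu,p)\in\Pi}\ \inf_a\int|p-a|\,d\mu^c=0. \tag{8}$$
Here $\mathcal Q$ runs over finite Borel partitions of $E$, and $a\in P_{\max}$ runs over functions constant on the cells of $\mathcal Q$.

Theorem 4 is proved in Appendix E.

It was suggested in [1] that the partition criterion for total boundedness might extend to $M\times P$ with a partition independent of $\mu$. Condition (8) confirms this for weakly regular $M$, once the atoms are removed.

## IV. Conclusions and Discussion

Both assertions of [1, Th. 4] are special cases of exact statements. Total boundedness is the vanishing of (6), and uniform consistency of the histogram is the case of Theorem 2 in which the minimax limit is zero. The exact statements hold for unknown $\mu$ and for classes without product structure, up to the boundary given by Theorem 3. For countable $E$, condition (8) is automatic, and Theorems 3 and 4 also give the criterion of [1, Th. 5].

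We have not studied the speed of convergence in Theorem 1, nor the estimability of an individual class with irregular marginals. Theorem 3 shows that over an irregular $M$ the estimate must, in general, be designed for the class.

## Appendix A
## Auxiliary Results

Let $\mathcal A$ be the countable algebra generated by the partitions $\mathcal P_m$. Let $\mathcal S\subset P_{\max}$ be the countable set of rational-valued functions that are constant on the cells of some $\mathcal P_m$. It is dense in $P_{\max}$ in $L^1(\nu)$ for every finite Borel measure $\nu$. We write $\omega\le1$ for the modulus of continuity of the loss.

The first lemma is classical (cf. [14, Sec. IV.9]). Convergence of measures always means convergence on every Borel set.

*Lemma 1:* Let $\nu_j$ be measures of total mass at most 1.

1. If $\nu_j\to\nu$, and uniformly bounded Borel functions $g_j$ tend $\nu$-a.e. to a bounded Borel function $g$, then $\int g_j\,d\nu_j\to\int g\,d\nu$.
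2. If $\nu_j\to\nu$, then $\nu_j^{\otimes n}\to\nu^{\otimes n}$ for every $n$.
3. A uniformly $\sigma$-additive sequence on $E$ that converges on $\mathcal A$ converges to a measure. Every uniformly $\sigma$-additive sequence has a convergent subsequence.

*Proof:* 1. For a fixed bounded function, use uniform approximation by simple functions. Then, for each $k$,
$$\limsup_j\int|g_j-g|\,d\nu_j\le\int\sup_{i\ge k}|g_i-g|\,d\nu ,$$
and the right side tends to zero as $k\to\infty$.

2. Use induction on $n$, Fubini's theorem and statement 1.

3. By uniform $\sigma$-additivity, the sets on which the sequence converges form a monotone class. It contains $\mathcal A$, and hence all Borel sets. The limit is additive and continuous at $\varnothing$. The last assertion follows by a diagonal argument. □

Statement 3 also applies to pairs $(\mu_j,p_j)$ with uniformly $\sigma$-additive marginals: apply it to the measures $p_j\,d\mu_j$ and $(1-p_j)\,d\mu_j$.

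For a convergent sequence $(\mu_j,p_j)$ with limiting marginal $\mu$, put
$$\rho(a)=\limsup_j\int L(p_j,a)\,d\mu_j .$$
Lemma 1 gives $|\rho(a)-\rho(a')|\le\int\omega(|a-a'|)\,d\mu$. Therefore
$$\inf_{a\in P_{\max}}\rho(a)=\inf_{a\in\mathcal S}\rho(a). \tag{9}$$

Let $\mathcal G_n$ be the countable partition consisting of the atoms of $\mu$ and of the cells of $\mathcal P_n$ with the atoms removed. Let $\bar p_n$ be the conditional expectation of $p$ given $\mathcal G_n$ under $\mu$. Let $U_n$ be the number of single training points.

*Lemma 2:* If (2) holds, then, uniformly on $M\times P_{\max}$,
$$\mathsf E\int|\check p_n-\bar p_n|\,d\mu\to0\quad\text{and}\quad\mathsf E|U_n/n-\mu^c(E)|\to0 .$$

*Proof:* Fix $\delta\in(0,1)$. Almost surely, every training point that is not an atom is single. The number $W$ of single points that are atoms satisfies
$$\mathsf EW/n=\sum_x\mu(x)(1-\mu(x))^{n-1}\le\alpha(\delta)+(1-\delta)^{n-1}.$$
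So $\mathsf EW/n\to0$ uniformly. Since $U_n-W$ is binomial with parameters $n$ and $\mu^c(E)$, the second assertion follows.

On a cell $G\in\mathcal G_n$, the function $\check p_n$ is $\mu$-a.e. equal to a constant $\theta\in[0,1]$ with $\theta N=S$. If $G$ is an atom, $N$ counts the training points at that atom. Otherwise $N$ counts the single points in the corresponding cell of $\mathcal P_n$. In both cases $S$ is the sum of their labels. Hence
$$\int_G|\check p_n-\bar p_n|\,d\mu=\Big|\theta\mu(G)-\int_Gp\,d\mu\Big|\le\Big|\frac Nn-\mu(G)\Big|+\Big|\frac Sn-\int_Gp\,d\mu\Big|. \tag{10}$$

For an atom, the expectation of the right side is at most $2\sqrt{\mu(G)/n}$. Atoms of mass at least $\delta$ thus contribute at most $2/\sqrt{n\delta}$. The other atoms contribute at most their total mass, which is at most $\alpha(\delta)$.

For the remaining cells, replace $N$ and $S$ by the binomial counts over the training points in $G$. This changes the sum of the right sides of (10) by at most $2W/n$. These cells therefore contribute at most
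$$2\sum_G\sqrt{\mu(G)/n}+2\mathsf EW/n\le2\sqrt{k_n/n}+2\mathsf EW/n .$$
Let $n\to\infty$ and then $\delta\to0$. □

## Appendix B
## Proof of Theorem 1

*Proof:* 1. Fix an estimate $\hat p_n$ and a sequence $\pi_j=(\mu_j,p_j)\in\Pi$ converging to $\pi$. Put
$$a_j(x)=\mathsf E_{\pi_j}\hat p_n(x),\qquad a(x)=\mathsf E_\pi\hat p_n(x).$$
By Lemma 1, $a_j(x)\to a(x)$ for every $x$, and then $\int\omega(|a_j-a|)\,d\mu_j\to0$. Jensen's inequality gives
$$r^L(\hat p_n,\Pi)\ge\limsup_j\int L(p_j,a_j)\,d\mu_j=\rho(a). \tag{11}$$
This proves statement 1.

2. Fix $v>V^L(\Pi)$ and $\varepsilon>0$, and let
$$\Pi^\varepsilon=\{(\mu,p)\in\Pi\mid\mu^c(E)\ge\varepsilon\}.$$
By (3), its marginals are uniformly $\sigma$-additive. For laws $\pi,\pi'$ put
$$d_m(\pi,\pi')=\sum_{A\in\mathcal P_m}\sum_{y=0}^1\big|\pi(A\times\{y\})-\pi'(A\times\{y\})\big|.$$

We claim that there is an $m$ with the following property: for every $F\subset\Pi^\varepsilon$ of $d_m$-diameter at most $2/m$, some $a_F\in\mathcal S$ satisfies
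$$\int L(p,a_F)\,d\mu\le v\quad\text{for all }(\mu,p)\in F. \tag{12}$$

Suppose not, and enumerate $\mathcal S=\{s_1,s_2,\dots\}$. For each $m$ we can then find $\pi_{m1},\dots,\pi_{mm}\in\Pi^\varepsilon$, at mutual $d_m$-distances at most $2/m$, such that
$$\int L(p_{mi},s_i)\,d\mu_{mi}>v\quad(i\le m).$$
By Lemma 1, $\pi_{m1}$ converges along an infinite set of indices $m$. For these $m$, list the blocks $\pi_{m1},\dots,\pi_{mm}$ one after another. The resulting sequence converges on each $A\times\{y\}$ with $A\in\mathcal A$, so it converges by Lemma 1. Along it, $\rho(s_i)\ge v$ for every $i$. By (9), $V^L(\Pi)\ge v$, a contradiction.

Fix such an $m$. Let $\hat\pi_n$ be the empirical law and put
$$\hat F=\{\pi'\in\Pi^\varepsilon\mid d_m(\pi',\hat\pi_n)\le1/m\}.$$
This set depends only on finitely many cell counts, so $a_{\hat F}$ is an estimate. The function $\varphi(t)=\min\{a\mid L(t,a)=0\}$ is lower semicontinuous, hence Borel. Define
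$$\hat p_n=\begin{cases}a_{\hat F}&\text{if }U_n/n\ge2\varepsilon,\\ \varphi(\check p_n)&\text{otherwise.}\end{cases}$$

Let $\pi=(\mu,p)\in\Pi$ be the true law. By Chebyshev's inequality and Lemma 2, with probability tending to one uniformly on $\Pi$,
$$d_m(\pi,\hat\pi_n)\le1/m\quad\text{and}\quad|U_n/n-\mu^c(E)|<\varepsilon .$$
Consider this event. If $U_n/n\ge2\varepsilon$, then $\pi\in\hat F$ and (12) applies. Otherwise $\mu^c(E)<3\varepsilon$. Since $\bar p_n=p$ on the atoms, we then have
$$\int L(p,\varphi(\check p_n))\,d\mu\le\int\omega(|p-\check p_n|)\,d\mu\le3\varepsilon+\int\omega(|\bar p_n-\check p_n|)\,d\mu .$$
By Lemma 2, the expectation of the last integral tends to zero uniformly. Thus $\limsup_n\Delta_n^L(\Pi)\le v+3\varepsilon$. Let $v\downarrow V^L(\Pi)$ and $\varepsilon\downarrow0$. ∎

## Appendix C
## Proof of Theorem 2

*Proof:* We prove statements 1 and 2 together. For the first, take $L=L_u$, $\psi(t)=\mathbf 1_{\{t>u\}}$ and $c=1$. For the second, take $\psi(t)=t$ and $c=c(L)$. In both cases
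$$L(t,\psi(t))=0,\qquad\mathsf EL(\xi,\psi(\mathsf E\xi))\le c\,\mathsf EL(\xi,a).$$
Put $\beta_n(\mu,p)=\int L(p,\psi(\bar p_n))\,d\mu$. Applying these relations on each cell of $\mathcal G_n$, we get
$$\beta_n(\mu,p)\le\mu^c(E),\qquad\beta_n(\mu,p)\le c\int L(p,a)\,d\mu^c \tag{13}$$
for every $a\in P_{\max}$ that is constant on the cells of $\mathcal P_n$.

Next we show that
$$r^L(\psi(\check p_n),\Pi)\le\sup_\Pi\beta_n+o(1). \tag{14}$$
For $\psi(t)=t$, this follows from Lemma 2 and uniform continuity of $L$. For classification, $\check h_{un}$ is $\mu$-a.e. constant on each cell of $\mathcal G_n$. Therefore
$$\int L_u(p,\check h_{un})\,d\mu-\beta_n=\int(\bar p_n-u)\big(\psi(\bar p_n)-\psi(\check p_n)\big)\,d\mu\le\int|\bar p_n-\check p_n|\,d\mu ,$$
and Lemma 2 applies again.

Let $\beta=\limsup_n\sup_\Pi\beta_n$. We show that $\beta\le cV^L(\Pi)$, and may assume $\beta>0$. Choose $n_j\to\infty$ and $(\mu_j,p_j)\in\Pi$ with $\beta_{n_j}(\mu_j,p_j)\to\beta$. By (13), $\mu_j^c(E)\ge\beta/2$ for large $j$. By (3) and Lemma 1, we may assume that $(\mu_j,p_j)$ converges.

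Every $a\in\mathcal S$ is constant on the cells of $\mathcal P_{n_j}$ for large $j$, so (13) gives $\beta\le c\rho(a)$. By (9), $\beta\le cV^L(\Pi)$. Together with (14) and Theorem 1, this proves statements 1 and 2.

For the unmodified histogram, replace $\mathcal G_n$ by $\mathcal P_n$ and $\mu^c$ by $\mu$. Inequality (10) bounds its expected $L^1$ distance from the conditional expectation by $2\sqrt{k_n/n}$. If $M$ is uniformly $\sigma$-additive, Lemma 1 supplies the convergent subsequence directly. The rest is unchanged.

3. Suppose that $\hat p_n$ satisfies (7) with a finite constant $c$ for all $\Pi=\{\mu\}\times P$. Fix a random variable $\xi\in[0,1]$ and $a\in[0,1]$, and let $q=\mathsf E\xi$.

First take $P=\{q\}$, whose minimax risk is zero. By Jensen's inequality, the functions $a_n(x)=\mathsf E_{\mu,q}\hat p_n(x)$ satisfy $\int L(q,a_n)\,d\mu\to0$. Hence $a_n\to q$ in $\mu$-measure.

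Since $\mu$ has no atoms, $(E,\mu)$ carries independent random variables $p_1,p_2,\dots$ distributed as $\xi$. The functions $p_j-q$ are bounded and orthogonal, so $(\mu,p_j)\to(\mu,q)$. For $\Pi=\{(\mu,p_j)\mid j\ge1\}$, inequality (11) gives
$$r^L(\hat p_n,\Pi)\ge\mathsf EL(\xi,q)-\int\omega(|a_n-q|)\,d\mu\to\mathsf EL(\xi,q).$$
The constant estimate $a$ shows that $\Delta^L_n(\Pi)\le\mathsf EL(\xi,a)$. Hence $\mathsf EL(\xi,q)\le c\,\mathsf EL(\xi,a)$ for all $\xi$ and $a$, that is, $c\ge c(L)$. ∎

## Appendix D
## Proof of Theorem 3

*Lemma 3:* If $M$ is not regular, there exist $\varepsilon>0$, $\mu_k\in M$ and Borel sets $B_k,D_k$ ($k\ge1$) with the following properties.

1. The sets $D_k$ are pairwise disjoint, and $\mu_k(D_k)\ge\varepsilon$.
2. $\mu_k(B_k)\ge\varepsilon$, and $B_k$ is a finite union of disjoint Borel *pieces* of $\mu_k$-measure at most $1/(2k)$.

If $M$ is not weakly regular, one can take $B_k=D_k$.

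*Proof:* Suppose that (2) fails, so that $\alpha(\delta)>2\varepsilon$ for some $\varepsilon$ and all $\delta$. Assume that finite sets $B_1,\dots,B_{k-1}$ with $N$ points in total have been chosen. Take $\delta=\min\{1/(2k),\varepsilon/(N+1)\}$, and choose $\mu_k$ whose atoms of mass less than $\delta$ have total mass greater than $2\varepsilon$. Those outside the earlier sets have total mass greater than $\varepsilon$. Let $B_k=D_k$ be a finite set of them with mass at least $\varepsilon$.

Suppose that (4) fails, so that $\sup_\mu\mu^c(A_m)>2\varepsilon$ for all $m$, where $A_m\downarrow\varnothing$. Starting from $m_1=1$, choose $\mu_k$ with $\mu_k^c(A_{m_k})>2\varepsilon$, and then $m_{k+1}>m_k$ with $\mu_k(A_{m_{k+1}})<\varepsilon$. Let $B_k=D_k$ be $A_{m_k}\setminus A_{m_{k+1}}$ with the atoms of $\mu_k$ removed. A set containing no atoms can be split into finitely many pieces of arbitrarily small measure.

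If (3) fails, make the same choices with $\mu_k^c(E)\mu_k(A_{m_k})>2\varepsilon$. Put $D_k=A_{m_k}\setminus A_{m_{k+1}}$, and let $B_k$ be the complement of the atoms of $\mu_k$. □

We use the standard random-label argument (see [15, Ch. 7]). Let $p$ be a random function that equals independent fair bits on the pieces of $B_k$, and whose restriction to $E\setminus B_k$ is independent of these bits. A given piece contains none of $k$ training points with probability at least $1/2$. On that event its bit is independent of the sample, so the mean absolute error at each of its points is $1/2$. Thus, for every estimate,
$$\text{the mean over }p\text{ of }\ \mathsf E_{\mu_k,p}|\hat p_k(X)-p(X)|\ \text{ is at least }\varepsilon/4. \tag{15}$$

*Proof of Theorem 3:* Statement 1 implies the others by Theorems 1 and 2. Suppose that $M$ is not regular, and apply Lemma 3. Let $P_k$ be the finite set of $\{0,1\}$-valued functions that are constant on the pieces of $B_k$ and vanish outside $B_k$.

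*Statement 4 fails.* Let $\Pi'=\bigcup_k(\{\mu_k\}\times P_k)$. By (15), $\Delta_k(\Pi')\ge\varepsilon/4$ for every $k$.

If a convergent sequence in $\Pi'$ involved infinitely many indices $k$, its limiting marginal would give mass at least $\varepsilon$ to each set $\bigcup_{i\ge m}D_i$. This is impossible, because these sets decrease to $\varnothing$. So every convergent sequence in $\Pi'$ takes finitely many values, and its laws are eventually equal to the limit. Hence $V(\Pi')=0$.

*Statements 2 and 3 fail.* Join distinct indices $j,k$ by an edge if $\mu_k(D_j)>\varepsilon/2$ or $\mu_j(D_k)>\varepsilon/2$. Any $N$ indices span at most $2N/\varepsilon$ edges, so there is no infinite clique. By Ramsey's theorem, some infinite set $K$ spans no edges.

Let $\hat\mu_n$ be the empirical law of $X_1,\dots,X_n$, and let $\hat k$ be the least $j\in K$ maximizing $\hat\mu_n(D_j)$. Under $\mu_k$,
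$$\mathsf E\sum_j\big(\hat\mu_n(D_j)-\mu_k(D_j)\big)^2\le1/n .$$
If $k\in K$ and all these deviations are less than $\varepsilon/4$ in absolute value, then $\hat k=k$. Hence $\mathsf P(\hat k\ne k)\le16/(n\varepsilon^2)$ for all $k\in K$.

Consequently, for any choice of $p_k\in P_k$, the class $\Pi=\{(\mu_k,p_k)\mid k\in K\}$ satisfies $\Delta_n(\Pi)\to0$ and $\Delta_n^{L_u}(\Pi)\to0$. In both cases one can use the estimate $p_{\hat k}$.

Now let any estimate or classifier $\hat p_n$ be given. By (15), we can choose $p_k\in P_k$ so that $r(\hat p_k,\Pi)\ge\varepsilon/4$ for all $k\in K$. Moreover,
$$L_u(t,a)\ge\min(u,1-u)\,|t-a|\quad\text{for }t\in\{0,1\}.$$
Thus $\hat p_n$ is neither uniformly consistent nor asymptotically minimax for $L_u$ on this $\Pi$. ∎

## Appendix E
## Proof of Theorem 4

*Proof:* Throughout, $\beta_n(\mu,p)=\int|p-\bar p_n|\,d\mu^c$.

*Step 1. If $M$ is weakly regular and $\Pi\subset M\times P_{\max}$, then $\check p_n$ is $\Pi$-uniformly consistent if and only if (8) holds.*

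By Lemma 2, uniform consistency of $\check p_n$ is equivalent to $\sup_\Pi\beta_n\to0$. This implies (8), with the partitions $\mathcal P_n$.

Conversely, assume (8), and suppose that $\beta_{n_j}(\mu_j,p_j)\ge3\varepsilon$ for some $\varepsilon>0$, $n_j\to\infty$ and $(\mu_j,p_j)\in\Pi$. There are a finite partition $\mathcal Q$ and functions $a_j\in P_{\max}$, constant on its cells, with $\int|p_j-a_j|\,d\mu_j^c<\varepsilon$. Passing to a subsequence, we may assume that $a_j\to a$ uniformly and, by (4) and Lemma 1, that $\mu_j^c\to\nu$. Choose $s\in\mathcal S$ with $\int|a-s|\,d\nu<\varepsilon/2$. For large $j$, (13) gives
$$\beta_{n_j}(\mu_j,p_j)\le2\int|p_j-s|\,d\mu_j^c<3\varepsilon ,$$
a contradiction.

*Step 2. In both settings of statement 2, estimability implies (8).*

For regular $M$, this follows from (7) and Step 1. So let $M$ be weakly regular and let $M\times P$ be estimable.

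We first use the counting argument of Benedek and Itai [2]. Given $\eta>0$, choose $n$ and $\hat p_n$ with $r(\hat p_n,M\times P)\le\eta/4$. Suppose that $q_1,\dots,q_N\in P$ have mutual distances greater than $\eta$ in $L^1(\mu)$ for some $\mu\in M$. By Markov's inequality,
$$\mathsf P_{\mu,q_i}\big(\|\hat p_n-q_i\|_{L^1(\mu)}\le\eta/2\big)\ge1/2 .$$
For fixed training points, each of the $2^n$ label vectors produces this event for at most one $i$. Summing over $i$ gives $N\le2^{n+1}$, a bound independent of $\mu$.

Suppose that (8) fails. Then there are $\varepsilon>0$ and $(\mu_j,p_j)\in M\times P$ such that
$$\int|p_j-a|\,d\mu_j^c\ge\varepsilon\quad\text{for all }a\in P_{\max}\text{ constant on the cells of }\mathcal P_j. \tag{16}$$
Pass to a subsequence along which $\mu_j^c\to\nu$. A finite subset of $P$ with mutual distances greater than $\eta$ in $L^1(\nu)$ has the same property in $L^1(\mu_j)$ for large $j$. By the counting bound, $P$ is totally bounded in $L^1(\nu)$.

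Along a further subsequence, $p_j\to p$ $\nu$-a.e. for some $p\in P_{\max}$. Choose $s\in\mathcal S$ with $\int|p-s|\,d\nu<\varepsilon$. By Lemma 1,
$$\int|p_j-s|\,d\mu_j^c\to\int|p-s|\,d\nu<\varepsilon ,$$
which contradicts (16).

Steps 1 and 2 prove statement 2 and the sufficiency in statement 1.

*Step 3. Weak regularity is necessary in statement 1.*

Suppose that $M$ is not weakly regular. Lemma 3 then gives pairwise disjoint sets $B_k$. Define a random function $p$ by placing independent fair bits on all pieces of all the $B_k$, and zero elsewhere. Every realization of $p$ is Borel, and (15) holds for every $k$.

Each class $M\times\{p\}$ is estimable, by the estimate equal to $p$. If one estimate were uniformly consistent on all these classes, then
$$\mathsf E_{\mu_k,p}|\hat p_k(X)-p(X)|\to0$$
for every realization of $p$. By dominated convergence, the mean over $p$ would also tend to zero, contradicting (15). ∎
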